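# A SHORT PROOF OF THE MULTIPLIER RULE IN CONES, WITH AN EXAMPLE

Claude

*Autonomous unpublished manuscript*

The Lagrange multiplier rule of Mattner (1993) concerns minimization over a convex cone, with a continuously differentiable objective and finitely many continuously differentiable real constraints. It is proved here from the compactness of polytopes and of the Euclidean unit sphere. The space need not be complete, and the cone need not be closed. A short proof is also given of the sharp bound, in terms of the second moment, for the expected Euclidean distance of two independent and identically distributed random vectors.

*AMS subject classifications.* Primary 49K27; Secondary 60E15.

*Key words and phrases.* Convex cone, expected distance, Lagrange multiplier rule, supporting hyperplane.

## 1. Introduction

Mattner (1993) bases a general method for extremal problems in probability on a multiplier rule in cones of Banach spaces, his Theorem 1. The aim of this note is to prove that rule in a few lines and from first principles. The following problem shows what the rule has to cover.

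EXAMPLE 1 Among independent and identically distributed real random variables $X,Y$ with mean $0$ and variance $1$, maximize $E|X-Y|$ (Plackett (1947)). The unknown is a signed measure $\mu$, normed by $\int(1+x^2)\,d|\mu|$. It is subject to three equations and to the condition $\mu\ge0$. This last condition defines a convex cone of infinite dimension without interior points.

Mattner deduces his rule from an abstract one in Tikhomirov (1986). Direct proofs of such rules follow three main lines.

The first combines separation of convex sets with an inverse mapping or fixed point theorem; see Halkin (1974) and the survey of Pourciau (1980). A recent short proof by the inverse function theorem, without a cone constraint, is due to May (2020).

The second is the penalty method of McShane (1973), the most elementary one known to me; see also Bertsekas and Ozdaglar (2002) and Haeser and Santos (2024). It works in finite dimensions. One minimizes penalized functions over a ball, shows by a subsequence argument that the minimizers converge to the given solution, rescales the approximate multipliers, and extracts another subsequence. To reach arbitrary cones, one can add a further compactness argument over finite sets of directions.

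The third, due to Clarke (1976), applies Ekeland's variational principle to a measure of infeasibility. It needs a complete space and a closed constraint set.

The idea used here is this. Take a value which the data of the problem just fail to attain, and approach it as well as possible over a polytope, at a small charge for leaving the solution. The direction of the remaining error is an approximate multiplier of length one. The charge gives an explicit bound for the distance to the solution. If the polytopes grow while the charge decreases, a single passage to the limit yields the rule in full generality. No separation theorem, inverse mapping theorem or variational principle is needed, and neither are the ball, the convergence argument and the rescaling of the penalty method.

The devices have precedents. Aiming at an unattainable value and charging a multiple of the norm come from Clarke's proof. Hiriart-Urruty (1983) observed that, in finite dimensions, a plain minimization can replace Ekeland's principle. Using finitely many directions at a time is customary in optimal control. The statement of the lemma below, and its use for multiplier rules, belong to the first line of work. What I contribute is the arrangement of these devices into one short proof of that lemma.

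Section 2 contains the complete proof of the rule. Section 3, which is independent of it, solves Example 1 in every dimension.

## 2. The Multiplier Rule

All spaces are real. We write $|\cdot|$ and $u\cdot v$ for the Euclidean norm and inner product. A convex cone is a convex set $C$ with $tC\subset C$ for all $t>0$.

THEOREM 1 *Let $C$ be a convex cone in a normed space $Z$, and let $\varphi_0,\dots,\varphi_m,\psi_1,\dots,\psi_n:Z\to\mathbb R$ be continuously Fréchet-differentiable. Suppose that $z$ minimizes $\varphi_0$ among all $x$ satisfying*

$$x\in C,\qquad \varphi_i(x)\le0\quad(1\le i\le m),\qquad \psi_j(x)=0\quad(1\le j\le n).\tag{1}$$

*Then there are real numbers $\lambda_0,\dots,\lambda_m,\alpha_1,\dots,\alpha_n$ such that, with $\mathcal L=\sum_{i=0}^m\lambda_i\varphi_i+\sum_{j=1}^n\alpha_j\psi_j$,*

(i) *at least one of these numbers is nonzero,*

(ii) *$\lambda_i\ge0$ for $0\le i\le m$,*

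(iii) *$\langle\mathcal L'(z),w\rangle\ge0$ for all $w\in C$,*

(iv) *$\langle\mathcal L'(z),z\rangle=0$,*

(v) *$\lambda_i\varphi_i(z)=0$ for $1\le i\le m$.*

Mattner's theorem consists of (i)–(iv) for a Banach space $Z$. The usual complementary slackness condition (v) comes at no extra cost.

LEMMA *Let $C$ be a convex subset of a normed space $Z$, let $z\in C$, and let $F:Z\to\mathbb R^N$ be continuously Fréchet-differentiable. If $F(z)$ is not an interior point of $F(C)$, then some unit vector $u\in\mathbb R^N$ satisfies*

$$u\cdot F'(z)(w-z)\ge0,\qquad w\in C.\tag{2}$$

PROOF Choose points $p_k\notin F(C)$ with $|F(z)-p_k|\le k^{-2}$. Since every subset of $\mathbb R^N$ is separable, we can also choose $w_1,w_2,\ldots\in C$ such that the points $F'(z)w_l$ are dense in $F'(z)(C)$. Let $x_k$ minimize

$$|F(x)-p_k|+\frac1k\|x-z\|$$

over the compact set $\operatorname{conv}\{z,w_1,\dots,w_k\}\subset C$. Comparison with $x=z$ gives $\|x_k-z\|\le1/k$.

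As $F(x_k)\ne p_k$, the Euclidean norm is differentiable at $F(x_k)-p_k$, and its gradient there is a unit vector $u_k$. For $l\le k$ and $0<t\le1$, minimality and the triangle inequality give

$$\big|F\big(x_k+t(w_l-x_k)\big)-p_k\big|-\big|F(x_k)-p_k\big|\ \ge\ -\frac tk\|w_l-x_k\|.$$

Dividing by $t$ and letting $t\downarrow0$, we get

$$u_k\cdot F'(x_k)(w_l-x_k)\ \ge\ -\frac1k\|w_l-x_k\|.$$

Let $k\to\infty$ along a subsequence on which $u_k$ converges to a unit vector $u$. Since $x_k\to z$ and $F'$ is continuous, (2) holds for every $w_l$. By density it holds for every $w\in C$. ∎

PROOF OF THEOREM 1 In $Z\times\mathbb R^{m+1}$ consider the convex set $D=C\times[0,\infty)^{m+1}$ and the map

$$F(x,s)=\big(\varphi_0(x)+s_0,\dots,\varphi_m(x)+s_m,\ \psi_1(x),\dots,\psi_n(x)\big).$$

With $\sigma=(0,-\varphi_1(z),\dots,-\varphi_m(z))$ we have $(z,\sigma)\in D$ and $F(z,\sigma)=(\varphi_0(z),0,\dots,0)$. If $(x,s)\in D$ and $F(x,s)=(c,0,\dots,0)$, then $x$ satisfies (1), so that $c\ge\varphi_0(x)\ge\varphi_0(z)$. Hence $F(z,\sigma)$ is not interior to $F(D)$.

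The lemma provides a unit vector $(\lambda_0,\dots,\lambda_m,\alpha_1,\dots,\alpha_n)$, so that (i) holds, with

$$\langle\mathcal L'(z),x-z\rangle+\sum_{i=0}^m\lambda_i(s_i-\sigma_i)\ge0,\qquad(x,s)\in D.$$

Taking $x=z$ and letting $s$ exceed $\sigma$ in one coordinate gives (ii). Taking $s=\sigma$ and $x=z+w$ gives (iii). Taking $s=\sigma$ and $x=z/2$ gives $\langle\mathcal L'(z),z\rangle\le0$, which together with (iii) is (iv). Finally, $x=z$ and $s=0$ give $\sum_{i=1}^m\lambda_i\varphi_i(z)\ge0$. No term of this sum is positive, and (v) follows. ∎

Two special cases help to place the argument.

First, let $F$ be the identity of $\mathbb R^N$. The lemma is then the supporting hyperplane theorem for an arbitrary convex set, and its proof is a variant of the familiar one by nearest points. Thus the nonlinear rule costs hardly more than the separation theorem with which the classical proofs begin.

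Second, let $C=\{x\in\mathbb R^2:x_2>0\}\cup\{0\}$, $\varphi_0(x)=x_1$ and $\psi_1(x)=x_2$. The origin is a minimizer over $C$ but not over its closure. So one cannot assume at the outset that the cone is closed. The polytopes deal with this difficulty and with the infinite dimension at the same time.

## 3. An Example

EXAMPLE 1 (CONT.) The following result is Theorem 2 of Mattner (1993). It was found independently by Buja, Logan, Reeds and Shepp (1994), who reduce it to a radial problem and use the Wiener–Hopf technique.

THEOREM 2 *Independent and identically distributed random vectors $X,Y$ in $\mathbb R^d$ satisfy $E|X-Y|\le c_d\sqrt{E|X|^2}$, where*

$$c_1=\frac2{\sqrt3},\qquad c_2=\frac\pi{\sqrt6},\qquad c_d=\frac{\sqrt2\;\Gamma^2(\frac d2)}{\Gamma(\frac d2-\frac14)\,\Gamma(\frac d2+\frac14)}\quad(d\ge3).$$

*If $E|X|^2=1$, equality holds exactly when $X$ has the following law:*

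- *for $d=1$, the uniform law on $[-\sqrt3,\sqrt3]$;*
- *for $d=2$, the law with density $\frac1{3\pi}(1-\frac23|x|^2)^{-1/2}$ on $|x|^2<\frac32$;*
- *for $d\ge3$, the uniform law on the unit sphere.*

For $d=2$, the constant printed in Mattner (1993) has an extra factor $\sqrt2$. This is a misprint, since that constant exceeds the trivial bound $\sqrt2$ and so cannot be attained.

As in Mattner's proof, we combine negative definiteness of the norm with a bound for the potential of the extremal law. The derivation of (4) by projections is known; see Baringhaus and Franz (2004). Convexity of potentials in the squared radius is used by Frank and Matzke (2023), who obtain it for more general kernels from hypergeometric functions. Here the required concavity comes, for all $d$ at once, from the unimodality of one coordinate.

PROOF By scaling we may assume $E|X|^2=1$. Let $V,W$ have the law named in the theorem, and let $\Theta$ be uniform on the unit sphere of $\mathbb R^d$, with $X,Y,V,W,\Theta$ independent. With $\kappa=1/E|\Theta_1|$, rotation invariance gives

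$$|x|=\kappa\,E|\Theta\cdot x|,\qquad x\in\mathbb R^d.\tag{3}$$

For $d\le2$, the law of $V$ is that of the first $d$ coordinates of a uniform point on the sphere of radius $a=\sqrt{3/d}$ in $\mathbb R^3$. Indeed, one coordinate of such a point is uniform on $[-a,a]$, and two have the joint density $(2\pi a)^{-1}(a^2-|x|^2)^{-1/2}$ on $|x|<a$. For $d\ge3$, the density of $V_1$ is proportional to $(1-t^2)^{(d-3)/2}$ on $[-1,1]$. In all cases $V$ is rotation invariant, $E|V|^2=1$, and $V_1$ has an even density $f$ which is nonincreasing on $[0,\infty)$.

Independent integrable real variables $\xi,\eta$ with distribution functions $G,H$ satisfy $E|\xi-\eta|=\int(G+H-2GH)\,dt$. Let $G_\theta,H_\theta$ be the distribution functions of $\theta\cdot X$ and $\theta\cdot V$. Using this formula three times, together with (3), we obtain

$$2E|X-V|-E|X-Y|-E|V-W|=2\kappa\,E\int(G_\Theta-H_\Theta)^2\,dt\ \ge\ 0.\tag{4}$$

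Equality forces $G_\theta=H_\theta$ for almost every $\theta$. The characteristic functions of $X$ and $V$ then agree on a dense set, so $X$ and $V$ have the same law.

Next put $g(s)=E|\sqrt s-V_1|$ for $s\ge0$. This function is continuous, and for $s>0$

$$g'(s)=\frac{2P(V_1\le\sqrt s)-1}{2\sqrt s}=\int_0^1f(t\sqrt s)\,dt.$$

Hence $g$ is concave, and for $d\le2$ it is affine on $[0,a^2]$. The function $h(s)=\kappa\,E\,g(s\Theta_1^2)$ inherits both properties. Each $\theta\cdot V$ has the symmetric law of $V_1$, so (3) yields

$$E|x-V|=\kappa\,E\,g\big((\Theta\cdot x)^2\big)=h(|x|^2).$$

Moreover $E\,h(|W|^2)=h(1)$, because $|W|=1$ if $d\ge3$, while $|W|^2\le a^2$ and $E|W|^2=1$ if $d\le2$. Now (4) and Jensen's inequality give

$$E|X-Y|+E|V-W|\ \le\ 2E\,h(|X|^2)\ \le\ 2h(1)\ =\ 2E|V-W|.$$

Thus $E|X-Y|\le E|V-W|$, with equality if and only if $X$ has the law of $V$.

It remains to evaluate the constant. For $d\le2$ we have $E|V-W|=\kappa E|V_1-W_1|=2\kappa a/3$, with $\kappa=1$ and $\kappa=\pi/2$ respectively. This gives $c_1$ and $c_2$. For $d\ge3$, the variable $|V-W|^2/4=(1-V\cdot W)/2$ has the beta law with both parameters $(d-1)/2$, whence

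$$E|V-W|=\frac{2\,\Gamma(\frac d2)\,\Gamma(d-1)}{\Gamma(\frac{d-1}2)\,\Gamma(d-\frac12)}.$$

The duplication formula, applied to $\Gamma(d-1)$ and $\Gamma(d-\frac12)$, turns this into $c_d$. ∎

## References

BARINGHAUS, L. AND FRANZ, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* **88** 190–206.

BERTSEKAS, D. P. AND OZDAGLAR, A. E. (2002). Pseudonormality and a Lagrange multiplier theory for constrained optimization. *J. Optim. Theory Appl.* **114** 287–343.

BUJA, A., LOGAN, B. F., REEDS, J. A. AND SHEPP, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.* **22** 406–438.

CLARKE, F. H. (1976). A new approach to Lagrange multipliers. *Math. Oper. Res.* **1** 165–174.

FRANK, R. L. AND MATZKE, R. W. (2023). Minimizers for an aggregation model with attractive-repulsive interaction. arXiv:2307.13769.

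HAESER, G. AND SANTOS, D. O. DOS (2024). A simple proof of existence of Lagrange multipliers. arXiv:2402.05335.

HALKIN, H. (1974). Implicit functions and optimization problems without continuous differentiability of the data. *SIAM J. Control* **12** 229–236.

HIRIART-URRUTY, J.-B. (1983). A short proof of the variational principle for approximate solutions of a minimization problem. *Amer. Math. Monthly* **90** 206–207.

MATTNER, L. (1993). Extremal problems for probability distributions: a general method and some examples. In *Stochastic Inequalities*, IMS Lecture Notes – Monograph Series **22**.

MAY, R. (2020). A simple proof of the Karush-Kuhn-Tucker theorem with finite number of equality and inequality constraints. arXiv:2007.12483.

MCSHANE, E. J. (1973). The Lagrange multiplier rule. *Amer. Math. Monthly* **80** 922–925.

PLACKETT, R. L. (1947). Limits of the ratio of mean range to standard deviation. *Biometrika* **34** 120–122.

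POURCIAU, B. H. (1980). Modern multiplier rules. *Amer. Math. Monthly* **87** 433–452.

TIKHOMIROV, V. M. (1986). *Fundamental Principles of the Theory of Extremal Problems.* Wiley, New York.
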